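# Optimal Rényi Noise for Private Online-to-Batch in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private online-to-batch conversion of Zhang, Tran and Cutkosky works in a general norm. Its privacy cost scales with $\sqrt V/\rho T$, where $V$ is the second moment of a noise distribution that the user must supply. We determine how small $V$ can be. For every norm, $\sqrt V$ is at least a constant times the *separation modulus* of the dual norm, a parameter from the theory of random partitions. We construct noise attaining this bound up to a universal constant whenever the Rényi order $\alpha$ and the privacy level $\rho$ satisfy $\alpha\rho\lesssim 1/\log\log d$. In this range we also find the minimax privacy cost of smooth convex optimization, with no logarithmic gap, for every norm with enough symmetries. An example shows that the threshold $1/\log\log d$ is sharp.

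## 1 Introduction

In stochastic convex optimization one receives an i.i.d. sample $Z=(z_1,\dots,z_T)$ and seeks an approximate solution of
$$\min_{x\in W}\ \mathcal L(x)=\mathbb E_z[\ell(x,z)],\tag{1}$$
where $W\subset\mathbb R^d$ is convex. If the solution must be differentially private at level $\rho$, then in Euclidean geometry the error grows by a term of order $\sqrt d/\rho T$ (Bassily et al., 2019). In other geometries this term depends on the norm, and we ask which feature of the norm determines it.

Zhang, Tran and Cutkosky (2022), henceforth ZTC, give an upper bound with a free parameter. They turn any online learner into an $(\alpha,\alpha\rho^2/2)$-Rényi private algorithm for $G$-Lipschitz, $H$-smooth losses on a domain of diameter $D$. Its privacy term is
$$O\left(\frac{D(G+DH)}{\sqrt\lambda}\cdot\frac{\sqrt V\,\log T}{\rho T}\right).\tag{2}$$
Here $\lambda$ is the strong convexity constant of the squared norm, and $V$ is the second moment of any "$(V,\alpha)$-RDP distribution". They instantiate this notion with Gaussian noise in the Euclidean norm, where $V=d$. Two questions remain. How small can $V$ be in a given norm? And can some other algorithm beat $\sqrt V/\rho T$?

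Earlier work gives answers for particular norms, or up to logarithms of the dimension. Following the volumetric approach of Hardt and Talwar (2010), Nikolov et al. (2013) show that correlated Gaussian noise is optimal for Euclidean error up to polylogarithmic factors. Nikolov and Tang (2024) treat $\ell_p$ error for unbiased mechanisms, and Bassily et al. (2021) design generalized Gaussian noise for smooth dual norms. Removing the logarithm for the single dual norm $\ell_\infty$ was an open problem, solved by Dagan and Kur (2022) and Ghazi et al. (2021). For optimization, Talwar et al. (2014) give upper bounds in terms of Gaussian width. Gopi et al. (2023) obtain the privacy term $\sqrt{d/\lambda}/\rho T$ without smoothness, and $\sqrt{d\log d}/\rho T$ in $\ell_1$. Lower bounds for $\ell_p$ appear in Asi et al. (2021) and Bassily et al. (2021).

We give answers that lose only universal constants. Let $S$ be the separation modulus of the dual norm (Bartal, 1996; Charikar et al., 1998; Naor, 2021). For **every** norm, the best noise at privacy level $\rho$ satisfies
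$$cS\ \le\ \sqrt V\ \le\ CS\,\big(1+\alpha\rho\log\log 16d\big)$$
(Theorem 7). The construction also gives bounded $(\epsilon,\delta)$-private noise that is optimal up to a factor independent of the dimension and the norm (Corollary 9). We then show that a multi-pass version of the conversion needs neither $\lambda$ nor $\log T$ in (2) (Theorem 10). For norms with enough symmetries, no algorithm can improve the remaining $S/\rho T$ (Theorem 13). Finally, we exhibit a norm for which the factor $1+\alpha\rho\log\log d$ is necessary, both for noise and for optimization (Theorem 15).

The main new step upgrades noise that is stable only in total variation to Rényi private noise of the same size, in an arbitrary norm. Conversions from such stability to privacy are known for statistical tasks, at a cost in sample size (Bun et al., 2023). The formula for $S$ in the symmetric case is not ours. It was conjectured by Naor (2021) and follows from the reverse Faber–Krahn inequality of Colbrook and Stepaniants (2026).

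### 1.1 Preliminaries

**Problem setup.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$. Its dual $\|\cdot\|_*$ has unit ball $K$. The Euclidean norm is $|\cdot|$, with unit ball $B_2$. The letters $c,C$ denote positive universal constants, $\asymp$ is equality up to such constants, and $\Lambda_d=\log\log(16d)\ge1$.

The domain $W$ is compact and convex, with diameter at most $D$. Each $\ell(\cdot,z)$ is convex and satisfies, on $W$,
$$\|\nabla\ell(x,z)\|_*\le G,\qquad \|\nabla\ell(x,z)-\nabla\ell(y,z)\|_*\le H\|x-y\|.$$
We write $\hat{\mathcal L}=\frac1T\sum_t\ell(\cdot,z_t)$ for the empirical risk and $x^*$ for a solution of (1).

**Differential privacy.** Two datasets are neighbors if they differ in one entry. For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. An algorithm is $(\alpha,\epsilon)$-RDP if $D_\alpha\le\epsilon$ for its outputs on any two neighbors. RDP parameters add under adaptive composition, and $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017).

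**Definition 1.** Let $\tau\in(0,\infty]$. The law of $R$ is a *$(V,\alpha,\tau)$-RDP distribution* if $\mathbb ER=0$, $\mathbb E\|R\|_*^2\le V$, and
$$D_\alpha(R+v\,\|\,R)\le\alpha\|v\|_*^2/2\qquad\text{whenever }\|v\|_*\le\tau.$$
We write $V(\alpha,\tau)$ for the infimum of the possible $V$.

The case $\tau=\infty$ is the definition of ZTC. Their privacy proof divides the budget among $\log_2(2T)$ tree levels, so it uses only $\tau=\rho/\sqrt{\log_2(2T)}$.

**Geometry.** We define the separation modulus through finite sets, which avoids questions of measurability.

**Definition 2.** The *separation modulus* $S$ of $\|\cdot\|_*$ is the least number with the following property. Every finite $F\subset\mathbb R^d$ has a random partition into sets of $\|\cdot\|_*$-diameter at most $1$ that separates each pair $x,y\in F$ with probability at most $S\|x-y\|_*$.

Two points at distance slightly above $1$ show that $S\ge1$. We use the following results about an origin-symmetric convex body $A\subset\mathbb R^d$, with polar $A^\circ$ and support function $h_A$. Call $A$ *isotropic* if its uniform distribution has scalar covariance.

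- **(F1)** $(\operatorname{vol}A\cdot\operatorname{vol}A^\circ)^{1/d}\asymp1/d$ (Blaschke–Santaló; Bourgain and Milman, 1987).
- **(F2)** For a standard Gaussian vector $\Gamma_0$,
$$\mathbb E\,h_A(\Gamma_0)\le C\sum_{k=1}^d\log(1+k)\max_{\dim E=k}\operatorname{vol}_k(P_EA)^{1/k},$$
where $P_E$ is orthogonal projection (Milman and Pisier, 1987; see E. Milman, 2015).
- **(F3)** If $A$ is isotropic and $x$ is uniform on $A$, then $\mathbb E|x|^2\le Cd\operatorname{vol}(A)^{2/d}$ (Klartag and Lehec, 2025).
- **(F4)** If $A$ is isotropic, some smooth $u$ supported in $A$ has $\int u^2=1$ and $\int|\nabla u|^2\le Cd\operatorname{vol}(A)^{-2/d}$. Colbrook and Stepaniants (2026) proved this in maximal Gaussian measure position. The isotropic form is in arXiv:2612.43060, Section 5.5.

Sections 2 and 3 do not use (F3) or (F4).

## 2 Optimal Noise in a General Norm

In this section we compare $V(\alpha,\tau)$ with $S^2$. Both directions pass through the total variation distance, written TV.

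**Lower bound.** Rényi privacy controls TV with a constant that does not depend on the order. Stability in TV is in turn equivalent to the existence of good random partitions. The following two lemmas are proved in Appendix A.

**Lemma 1.** If $\alpha\rho\le1$ and $D_\alpha(P\|Q)\le\alpha\rho^2/2$, then $\mathrm{TV}(P,Q)\le2\rho$.

**Lemma 2.** (a) Suppose $\mathbb E\|R\|_*^2\le V$, and $\mathrm{TV}(R+v,R)\le1/8$ whenever $\|v\|_*\le b$. Then $S\le C\sqrt V/b$.

(b) There is a smooth even density $p$, supported in $8SK$, with $\int|\partial_vp|\le\|v\|_*/2$ for all $v$.

**Construction.** The density $p$ has the right size, but its shifts have infinite Rényi divergence. To repair this we control the tail of the score $\partial_v\log q$ of a density $q$. For $\|v\|_*=1$ and a nonnegative $q$ with $q$ and $\partial_vq$ integrable, put
$$\Psi_q(x)=\int\big(|\partial_vq|-xq\big)_+,\qquad x\ge0.$$
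We write $\Psi_R$ when $q$ is the density of $R$. This function is nonincreasing in $x$ and subadditive in $q$. For a finite positive measure $\mu$ and $a>0$, Jensen's inequality and a change of variables give
$$\Psi_{q*\mu}\le\mu(\mathbb R^d)\,\Psi_q,\qquad \Psi_{aR}(x)=a^{-1}\Psi_R(ax).\tag{3}$$
At each $x$, a sum of independent noises therefore inherits the best bound among its summands. Every bound on $\Psi$ below holds for all unit $v$, with noise that does not depend on $v$.

**Lemma 3.** Let $R$ have a smooth density $q$ with integrable gradient. Let $P,Q$ be the densities of $R+\rho v$ and $R$, in either order. Then
$$\int(P-e^{\rho x}Q)_+\le\rho\,e^{\rho x}\,\Psi_R(x).\tag{4}$$
If $q>0$, then also
$$D_\alpha(P\|Q)\le2\alpha\rho^2\int_0^\infty e^{\alpha\rho x}\Psi_R(x)\,dx.\tag{5}$$

We thus need $\Psi$ to decay exponentially. Along any direction, half of the mass of $p$ contains an independent uniform variable. A sum of many copies therefore usually contains a sum of many uniforms, whose score can be bounded in one dimension. This gives the central estimate.

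**Lemma 4.** For every integer $n\ge4$ and every $x>0$, there is a symmetric noise $Y(n,x)$ with a smooth density such that
$$\|Y(n,x)\|_*\le920\,Sn/x\quad\text{almost surely},\qquad \Psi_{Y(n,x)}(x)\le xe^{-n/32}.$$

Using one such noise for each dyadic value of $x$ gives decay at rate $s$, at a cost of order $sS$ per scale.

**Lemma 5.** For $0\le s\le1$ and an integer $J\ge1$, there is a symmetric noise $Y$ with a smooth density such that
$$\|Y\|_*\le CS(1+sJ)\quad\text{almost surely},\qquad\int_0^{2^J}e^{sx}\Psi_Y(x)\,dx\le2.$$

A small Gaussian handles the rest of the tail. Since Gaussian noise loses only a polylogarithmic factor, $O(\log\log d)$ scales will suffice.

**Lemma 6.** There is a Gaussian vector $\Gamma\sim\mathcal N(0,\Sigma)$ with $v^\top\Sigma^{-1}v\le\|v\|_*^2$ for all $v$ and $(\mathbb E\|\Gamma\|_*^2)^{1/2}\le CS\log^2(16d)$.

Lemmas 3–6 are proved in Appendix B.

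**Main Result.** These lemmas determine the optimal noise.

**Theorem 7.** For every norm on $\mathbb R^d$, every $\alpha>1$ and every $\tau\in(0,\infty]$,
$$cS\ \le\ \sqrt{V(\alpha,\tau)}\ \le\ CS\,\min\big\{1+\alpha\tau\Lambda_d,\ \log^2(16d)\big\}.$$
The noise in the upper bound depends on $\alpha$ and $\tau$ only through $\alpha\tau$.

**Remark 8.** No choice of noise brings $\sqrt V$ in (2) below $cS$. Conversely, the algorithm of ZTC can be run with $\sqrt V\le CS$ whenever $\alpha\rho\le C\sqrt{\log_2(2T)}/\Lambda_d$. When $T\ge\sqrt d$, this includes all $\alpha\rho\le1$.

*Proof of Theorem 7.* Let $R$ have a $(V,\alpha,\tau)$-RDP distribution. Lemma 1 gives $\mathrm{TV}(R+v,R)\le2\|v\|_*$ for small $v$, and the triangle inequality extends this to all $v$. Lemma 2(a) with $b=1/16$ proves the lower bound.

The Gaussian of Lemma 6 satisfies $D_\alpha(\Gamma+v\|\Gamma)=\alpha v^\top\Sigma^{-1}v/2$, which gives the second upper bound.

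For the first, let $s=\alpha\tau$ and suppose that $s\le1$. Put $\kappa=\log^2(16d)$ and $J=\lceil\log_2(4\kappa^2)\rceil\le C\Lambda_d$. Take $Y$ from Lemma 5, independent of $\Gamma$, and set $R=Y+\Gamma/\kappa$. Then $R$ is symmetric, has a smooth positive density, and satisfies $(\mathbb E\|R\|_*^2)^{1/2}\le CS(1+s\Lambda_d)$.

Along a unit direction, the score of $\Gamma/\kappa$ is a centered normal variable of variance at most $\kappa^2$. By (3), $\Psi_R(x)\le\kappa e^{-x^2/2\kappa^2}$, which is at most $\kappa e^{-2x}$ for $x\ge4\kappa^2$. Hence
$$\int_0^\infty e^{sx}\Psi_R(x)\,dx\le2+\kappa e^{-4\kappa^2}\le3.$$
By (5), $D_\alpha(R+v\|R)\le6\alpha\|v\|_*^2$ whenever $\alpha\|v\|_*\le s$. So $4R$ satisfies Definition 1. If $s>1$, multiply the noise constructed for $s=1$ by $s$. ∎

For approximate privacy a single scale is enough.

**Corollary 9.** Let $0<\delta\le\epsilon\le1/16$, and consider queries of sensitivity one in $\|\cdot\|_*$. Every $(\epsilon,\delta)$-DP additive noise has $(\mathbb E\|R\|_*^2)^{1/2}\ge cS/\epsilon$. Some such noise satisfies $\|R\|_*\le CS\log(e\epsilon/\delta)/\epsilon$ almost surely.

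*Proof.* A shift of norm at most one changes the law by at most $2\epsilon$ in TV, so Lemma 2(a) applies with $b=\lfloor1/(16\epsilon)\rfloor$. For the upper bound, take $Y(n,\epsilon)$ with $n=\lceil32\log(e\epsilon/\delta)\rceil$. For $\rho\le1$ and $x=\epsilon$, the right side of (4) is at most $e\epsilon e^{-n/32}\le\delta$. ∎

## 3 A Conversion without Logarithms

In this section we remove $\lambda$ and $\log T$ from (2), at the price of several passes over the data. We keep the ingredients of ZTC: anytime averaging (Cutkosky, 2019), gradient differences, and tree aggregation (Dwork et al., 2010; Chan et al., 2011). Every difference now uses the whole dataset, which lets the noise decay geometrically down the tree. The triangle inequality then replaces their martingale bound. The learner is the greedy one, so the result is a Frank–Wolfe method; Asi et al. (2021) also combine Frank–Wolfe with a tree.

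> **Algorithm 1.** Input: a noise distribution $\mathcal D$. Let $N$ be the power of two in $[T,2T)$, and set
> $$L=G+2DH,\qquad\sigma_j=\frac{4LN}{\rho T}\Big(\frac{2^j}N\Big)^{1/4}.$$
> Fix $x_0\in W$ and $g_0=\tilde g_0=0$. For $t=1,\dots,N$:
> 1. Choose $w_t\in\arg\min_{w\in W}\langle\tilde g_{t-1},w\rangle$.
> 2. Set $x_t=x_{t-1}+\frac2{t+1}(w_t-x_{t-1})$ and $g_t=t\nabla\hat{\mathcal L}(x_t)$.
> 3. Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$.
> 4. Draw $R_t\sim\mathcal D$ and set $\tilde g_t=\tilde g_{t'}+(g_t-g_{t'})+\sigma_jR_t$.
>
> Output $x_N$.

**Theorem 10.** Let $\mathcal D$ be a $(V,\alpha,\rho)$-RDP distribution. Then Algorithm 1 is $(\alpha,\alpha\rho^2/2)$-RDP, and on every dataset
$$\mathbb E\hat{\mathcal L}(x_N)-\min_W\hat{\mathcal L}\ \le\ \mathcal E:=DL\Big(\frac2T+\frac{52\sqrt V}{\rho T}\Big).\tag{6}$$
If the data are i.i.d. and $\alpha\rho^2\le2$, then also
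$$\mathbb E\mathcal L(x_N)-\mathcal L(x^*)\le e^2\Big(\mathcal E+D\,\mathbb E\|\nabla\hat{\mathcal L}(x^*)-\nabla\mathcal L(x^*)\|_*\Big)+3GDe^{1-\alpha}.\tag{7}$$

**Remark 11.** For $\rho\le1$, the noise of Theorem 7 gives, in every norm,
$$\mathcal E\le CD(G+DH)\,\frac{S\,(1+\alpha\rho\Lambda_d)}{\rho T}.\tag{8}$$
The last term of (7) is absorbed into this bound once $\alpha\ge\log T$. The expectation on the right of (7) does not involve privacy. If the gradients have variance $\sigma_G^2$ and $\|\cdot\|^2$ is $\lambda$-strongly convex, the martingale lemma of ZTC bounds it by $\sigma_G\sqrt{2/\lambda T}$.

*Proof of Theorem 10.* Since $\|x_t-x_{t-1}\|\le2D/(t+1)$, every $z$ satisfies
$$\|t\nabla\ell(x_t,z)-(t-1)\nabla\ell(x_{t-1},z)\|_*\le L.\tag{9}$$
Given $\tilde g_1,\dots,\tilde g_{t-1}$, the points $x_1,\dots,x_t$ are fixed. By (9), the sensitivity of $g_t-g_{t'}$ is at most
$$2^{j+1}L/T=\sigma_j\rho_j,\qquad\text{where }\rho_j=\tfrac\rho2(2^j/N)^{3/4}\le\rho.$$
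Step $t$ is therefore $(\alpha,\alpha\rho_j^2/2)$-RDP. At most $N/2^j$ steps use level $j$, and
$$\sum_j\frac N{2^j}\rho_j^2\le\frac{\rho^2}4\sum_{i\ge0}2^{-i/2}\le\rho^2.$$
Composition proves the privacy claim.

The error $\tilde g_t-g_t$ contains at most one noise term from each level. Thus
$$\mathbb E\|\tilde g_t-g_t\|_*\le\sqrt V\sum_j\sigma_j\le\frac{26LN\sqrt V}{\rho T}.$$
The point $x_t$ is the average of $w_1,\dots,w_t$ with weights $1,\dots,t$. For $u\in W$, the anytime inequality (Cutkosky, 2019; ZTC, Theorem 1), the choice of $w_t$, and (9) give in turn
$$\begin{aligned}\frac{N(N+1)}2\big(\hat{\mathcal L}(x_N)-\hat{\mathcal L}(u)\big)&\le\sum_t\langle g_t,w_t-u\rangle\le\sum_t\langle g_t-\tilde g_{t-1},w_t-u\rangle\\&\le D\sum_t\big(L+\|g_{t-1}-\tilde g_{t-1}\|_*\big).\end{aligned}$$
Taking expectations proves (6). Appendix C derives (7) from (6). ∎

## 4 The Symmetric Case

In this section we show that (8) is optimal among all algorithms for a large class of norms. Call the norm *irreducible* if no proper nonzero subspace is invariant under all of its linear isometries. This class contains all norms with enough symmetries in the sense of Banach space theory. Examples are the norms invariant under signed permutations of coordinates, the unitarily invariant matrix norms, and the mixed norms $\ell_p(\ell_q)$.

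Choose coordinates in which $B_2$ is the ellipsoid of largest volume in $B$. The *volume ratio* is $\mathrm{vr}=(\operatorname{vol}B/\operatorname{vol}B_2)^{1/d}$, so that $\operatorname{vol}(B)^{1/d}\asymp\mathrm{vr}/\sqrt d$.

This ellipsoid is unique, so the isometries are orthogonal and preserve both $B$ and $K$. By irreducibility, a symmetric matrix commuting with all isometries is scalar. Hence $B$ and $K$ are isotropic, and a Haar-random isometry $O$ satisfies
$$\mathbb E\,(Ov)(Ov)^\top=|v|^2I/d.\tag{10}$$
Appendix D derives the following from (F4), along the lines of Naor (2021).

**Lemma 12.** For an irreducible norm, $S\le C\sqrt d\,\mathrm{vr}$.

**Theorem 13.** There is a universal $\rho_0>0$ with the following property. Let the norm be irreducible, and let $\rho\le\rho_0$, $\alpha\rho\le1$ and $T\ge d/\rho$. There are a domain of diameter at most $D$ and a $G$-Lipschitz linear loss for which every $(\alpha,\alpha\rho^2/2)$-RDP algorithm has expected excess empirical risk at least
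$$c\,GD\,\frac{\sqrt d\,\mathrm{vr}}{\rho T}$$
on some dataset. The same bound holds for the excess population risk under some distribution.

**Remark 14.** Comparing with (8) gives $S\asymp\sqrt d\,\mathrm{vr}$. Suppose in addition that $DH\le G$ and $\alpha\rho\le1/\Lambda_d$. Then the minimax excess empirical risk is
$$\Theta\Big(GD\,\frac{\sqrt d\,\mathrm{vr}}{\rho T}\Big)=\Theta\Big(GD\,\frac{\sqrt{V(\alpha,\rho)}}{\rho T}\Big),$$
with constants independent of the norm. For $\alpha\ge\log T$, this is also the population rate, up to the non-private term in (7). Classical volume ratios give the following values, uniformly in $1\le p\le\infty$. They agree with the separation moduli computed by Naor (2021) and Gunes and Naor (2025).

| Norm $\lVert\cdot\rVert$ | Optimal $\sqrt V$ |
|---|---|
| $\ell_p$ on $\mathbb R^d$ | $d^{\max\{1/2,\ 1-1/p\}}$ |
| Schatten-$p$ on $n\times n$ matrices | $n^{\max\{1,\ 3/2-1/p\}}$ |

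As in ZTC, the domain is arbitrary. Particular domains, such as the $\ell_1$ ball, admit faster rates (Asi et al., 2021).

*Proof of Theorem 13.* By scaling, take $G=1$ and $D=2$.

**Step 1: the domain.** By maximality of $B_2$, there is $a\in K$ with $|a|=1$. Consider a matrix whose $d$ rows are independent copies of $Oa$. By (10), its squared determinant has mean $d!/d^d\ge e^{-d}$. We can therefore fix a matrix $A$ with $|\det A|^{1/d}\ge e^{-1/2}$ whose rows $a_i\in K$ have $|a_i|=1$.

For $x$ uniform on $B$, isotropy and (F3) give $\mathbb E|Ax|^2=\mathbb E|x|^2\le C\,\mathrm{vr}^2$. So for a universal $C_0$, the set
$$W=\{x\in B:\ |Ax|\le C_0\,\mathrm{vr}\}$$
has at least half the volume of $B$. Then $\operatorname{vol}(AW)^{1/d}\ge c\,\mathrm{vr}/\sqrt d$, and (F1) gives $\operatorname{vol}((AW)^\circ)^{1/d}\le C/(\sqrt d\,\mathrm{vr})$.

For $\theta$ uniform on $[-1,1]^d$, we have
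$$\Pr[h_{AW}(\theta)\le t]\le(t/2)^d\operatorname{vol}((AW)^\circ),$$
which is at most $1/2$ for $t=c\sqrt d\,\mathrm{vr}$. A uniform $\xi\in\{\pm1\}^d$ can be coupled with $\theta$ so that $\mathbb E[\xi\mid\theta]=\theta$. Jensen's inequality then gives a universal $c_0>0$ with
$$\mathbb E\max_{x\in W}\langle\xi,Ax\rangle\ge c_0\sqrt d\,\mathrm{vr}.\tag{11}$$

**Step 2: the data.** Let $\ell(x,z)=-\langle z,x\rangle$ for $z\in K$. Let $\rho_0\le1$ and $m=\lfloor\rho_0/\rho\rfloor$, so that $m\ge\rho_0/2\rho$ and $md\le T$. In the empirical problem, the dataset has $m$ copies of each $\xi_ia_i$ and is padded with zeros. In the population problem, a sample equals $\xi_ia_i$ with probability $m/T$ for each $i$, and is zero otherwise. In both cases the risk is $-\frac mT\langle\xi,Ax\rangle$.

**Step 3: the algorithm.** Let $\hat x$ be the output and $\bar\xi=\mathbb E[\xi\mid\hat x]$. Under the natural coupling, flipping $\xi_i$ changes $m$ entries in expectation. Lemma 1 gives
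$$\mathbb E\bar\xi_i^2\le\mathbb E|\bar\xi_i|=\mathrm{TV}\big(\mathrm{Law}(\hat x\mid\xi_i=1),\mathrm{Law}(\hat x\mid\xi_i=-1)\big)\le2\rho m\le2\rho_0.$$
Hence $\mathbb E\langle\xi,A\hat x\rangle=\mathbb E\langle\bar\xi,A\hat x\rangle\le C_0\sqrt{2\rho_0d}\;\mathrm{vr}$. For small $\rho_0$ this is at most half the right side of (11). The excess risk, averaged over $\xi$, is thus at least $c_0m\sqrt d\,\mathrm{vr}/2T$. ∎

## 5 The High-Order Case

In this section we show that the separation modulus no longer determines the answer once $\alpha\rho\gg1/\log\log d$. The example consists of $\sqrt d$ selection problems. Its double logarithm comes from group privacy at a bounded Rényi order, as in the histogram bounds of Bun et al. (2018).

Let $d=r^2$ for an integer $r$, and define
$$\|x\|=\max\{\|x\|_\infty,\ \|x\|_1/r\}.$$
This norm is irreducible. Its unit ball contains $B_2$ and lies in the $\ell_1$ ball of radius $\sqrt d$. So $\mathrm{vr}\le C$, and Lemma 12 gives $S\le C\sqrt d$.

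**Theorem 15.** Let $\alpha\ge2$ and $s=\alpha\rho$, and assume that $\Phi:=\log\frac{\log d}{2+s^2}\ge1$. Let $T\ge\alpha\Phi r$. For the norm above there is a linear problem with $G=1$ and $D=2$ on which every $(\alpha,\alpha\rho^2/2)$-RDP algorithm has worst-case expected excess empirical risk at least
$$\frac{s\Phi}8\cdot\frac{\sqrt d}{\rho T}.$$
Moreover, $\sqrt{V(\alpha,\rho)}\ge s\Phi\sqrt d/32$.

**Remark 16.** Let $d$ be large. If $s\le(\log d)^{1/4}$, then $\Phi\asymp\Lambda_d$. Together with Theorem 7, this gives
$$\sqrt{V(\alpha,\rho)}\asymp S\,(1+\alpha\rho\Lambda_d).$$
So neither Theorem 7 nor (8) can be improved in this range. Taking instead $s=\frac12\sqrt{\log d}$ gives $V(\alpha,\infty)\ge cS^2\log d$ for every $\alpha\ge2$. In the range of Remark 8, the unrestricted definition of ZTC thus costs a factor $\sqrt{\log d}$ in (2) that their own algorithm does not need.

*Proof of Theorem 15.* Index the coordinates by $[r]\times[r]$ and let
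$$W=\Big\{x\ge0:\ \sum_jx_{ij}=1\text{ for every }i\Big\}\subset B.$$
Use $\ell(x,z)=-\langle z,x\rangle$ for $z\in K$, and note that each basis vector $e_{ij}$ lies in $K$. Let $k=\lfloor\alpha\Phi/2\rfloor\ge\alpha\Phi/4$. Draw $J_1,\dots,J_r$ independently and uniformly from $[r]$. The dataset has $k$ copies of each $e_{iJ_i}$ and is padded with zeros. The excess risk of $\hat x$ is $\frac kT\sum_i(1-\hat x_{iJ_i})$.

Put $\theta=1-1/\alpha$. Let $P,Q$ be the output laws on two neighbors, and let $f$ take values in $[0,1]$. Hölder's inequality gives $\mathbb E_Pf\le(e^{\alpha\rho^2/2}\mathbb E_Qf)^\theta$. Since $\sum_{i\ge1}\theta^i=\alpha-1$, datasets differing in $k$ entries satisfy
$$\mathbb E_Pf\le e^{s^2/2}(\mathbb E_Qf)^{\theta^k},\qquad\text{where }\theta^k\ge e^{-2k/\alpha}\ge\frac{2+s^2}{\log d}.$$

Fix $i$ and the other indices. Compare the dataset with the one in which the $k$ copies of $e_{iJ_i}$ are replaced by zeros. The latter does not depend on $J_i$, so there $\hat x_{iJ_i}$ has mean $1/r$. By Jensen's inequality, on the true dataset
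$$\mathbb E\hat x_{iJ_i}\le e^{s^2/2}r^{-\theta^k}\le e^{-1}.$$
The expected excess risk is at least $kr/2T$, which proves the first claim.

For the second, let $R$ have a $(V,\alpha,\rho)$-RDP distribution. Maximizing $\langle\sum_tz_t+2R/\rho,\,x\rangle$ over $W$ is $(\alpha,\alpha\rho^2/2)$-RDP and has expected excess risk at most $4\sqrt V/\rho T$. Now apply the first claim. ∎

## 6 Conclusion

The noise parameter in private online-to-batch conversion has a geometric meaning. For $\alpha\rho\lesssim1/\log\log d$, its best value in any norm is the squared separation modulus of the dual, up to constants. For irreducible norms the same quantity gives the minimax cost of privacy for smooth losses. The factors $\log T$ and $1/\sqrt\lambda$ in (2) can then be removed, but $\sqrt V$ cannot.

**Limitations:** When $\tau=\infty$, we locate $V$ only between $cS^2$ and $CS^2\log^4(16d)$, and Theorem 15 shows that $S$ alone cannot close this gap. The matching lower bound for optimization requires an irreducible norm and $T\ge d/\rho$. Algorithm 1 uses $O(T^2)$ gradients, whereas ZTC use $O(T)$, and it keeps their dependence on $H$. We give no efficient sampler for the optimal noise in a general norm.

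## A Proofs for the Lower Bound (Section 2)

We write $\mu^v$ for the translate of a measure $\mu$ by $v$. The total variation norm is $\|\cdot\|_1$, so $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

*Proof of Lemma 1.* For $\alpha\le2$, the KL divergence is at most $D_\alpha\le\rho^2$, and Pinsker's inequality applies. For $\alpha\ge2$, let $a=\alpha(\alpha-1)/2$. Taylor's formula gives $u^\alpha\ge1+\alpha(u-1)+a(u-1)_+^2$ for $u\ge0$. Take $u=dP/dQ$. Since $a\rho^2\le1/2$,
$$a\,\mathbb E_Q(u-1)_+^2\le e^{a\rho^2}-1\le2a\rho^2.$$
Hence $\mathrm{TV}(P,Q)=\mathbb E_Q(u-1)_+\le\sqrt2\rho$. ∎

*Proof of Lemma 2(a).* By scaling, assume $b=1$.

**Step 1: stability at every scale.** Let $R'=\sum_{j\ge0}2^{-j}R_j$ with independent copies $R_j$ of $R$. Then $\mathbb E\|R'\|_*^2\le4V$. Let $\mu,\pi,\pi_0$ be the laws of $R,R',R'/2$, so that $\pi=\mu*\pi_0$.

Fix $v$ with $\|v\|_*=1$, and let $\beta$ be uniform on the segment $[0,v]$. Then $\|\mu-\mu*\beta\|_1\le1/4$ and $\|\beta^{tv}-\beta\|_1\le2t$. We have
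$$\pi^{tv}-\pi=\mu*\pi_0*(\beta^{tv}-\beta)+(\mu-\mu*\beta)*(\pi_0^{tv}-\pi_0).$$
So $\omega(t)=\|\pi^{tv}-\pi\|_1$ satisfies $\omega(t)\le2t+\frac14\omega(2t)$. Since $\omega\le2$, iteration gives $\omega(t)\le4t$.

**Step 2: truncation.** Let $r=4\sqrt V$, so that $\pi(rK)\ge3/4$. A shift of norm $3r$ then has TV at least $1/2$, and Step 1 forces $1/r\le12$. The cutoff $\chi(y)=\min\{1,(2-\|y\|_*/r)_+\}$ is $1/r$-Lipschitz. Thus, for every $v$,
$$\|(\chi\pi)^v-\chi\pi\|_1\le(4+1/r)\|v\|_*\le16\|v\|_*.$$
Normalizing $\chi\pi$ gives a probability measure $\nu$ on $2rK$ with $\mathrm{TV}(\nu^v,\nu)\le11\|v\|_*$.

**Step 3: partitioning.** Let $F$ be finite. Correlated sampling, that is, rejection sampling from a shared sequence of proposals (Kleinberg and Tardos, 2002), gives jointly distributed $Y_x\sim\nu^x$ for $x\in F$ with
$$\Pr[Y_x\ne Y_y]\le2\,\mathrm{TV}(\nu^x,\nu^y)\le22\|x-y\|_*.$$
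Group the points of $F$ by the value of $Y_x$. Each group has diameter at most $4r$. Rescaling gives $S\le88r$. ∎

Applied to a Gaussian, part (a) also shows that $S$ is finite.

*Proof of Lemma 2(b).* Let $F_m=2^{-m}\mathbb Z^d\cap[-m,m]^d$, and partition it as in Definition 2. Choose a representative in each part, and let $\phi(x)$ be the representative of the part containing $x$. For an independent uniform $U\in F_m$, put $R_m=\phi(U)-U\in K$.

Fix $v$ with dyadic rational coordinates. As $m\to\infty$, we can couple $U$ with a uniform $U'\in F_m$, independently of the partition, so that $U'=U-v$ with probability $1-o(1)$. The vector $\phi(U')-U'$ has the law of $R_m$. It equals $R_m+v$ unless the coupling fails or the two points are separated. Therefore
$$\mathrm{TV}(R_m+v,R_m)\le S\|v\|_*+o(1).$$

Let $\mu$ be a subsequential weak limit of the laws of $R_m$. By lower semicontinuity of TV, $\mathrm{TV}(\mu^v,\mu)\le S\|v\|_*$ for dyadic $v$, and then for all $v$. Average $\mu$ with its reflection, and convolve with a smooth even density supported in $K$. The result $p_0$ is supported in $2K$ and has $\int|\partial_vp_0|\le2S\|v\|_*$. Dilating by $4S$ gives $p$. ∎

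## B Proofs for the Construction (Section 2)

*Proof of Lemma 3.* For every $y$,
$$\begin{aligned}q(y-\rho v)-e^{\rho x}q(y)&=\int_0^\rho\frac d{dt}\Big[e^{(\rho-t)x}q(y-tv)\Big]dt\\&\le e^{\rho x}\int_0^\rho\big(|\partial_vq|-xq\big)_+(y-tv)\,dt.\end{aligned}$$
Taking positive parts and integrating proves (4) for one order. Replacing $v$ by $-v$ and translating proves it for the other.

Taylor's formula with integral remainder gives, for $u\ge0$,
$$u^\alpha-1-\alpha(u-1)=\alpha(\alpha-1)\int_1^\infty\Big[\gamma^{\alpha-2}(u-\gamma)_++\gamma^{-\alpha-1}(1-\gamma u)_+\Big]d\gamma.$$
Set $u=P/Q$ and integrate against $Q$. Bound $\gamma^{-\alpha-1}$ by $\gamma^{\alpha-2}$, substitute $\gamma=e^{\rho x}$, and apply (4) to both terms. This yields
$$\mathbb E_Q(P/Q)^\alpha-1\le2\alpha(\alpha-1)\rho^2\int_0^\infty e^{\alpha\rho x}\Psi_R(x)\,dx.$$
Now (5) follows from $\log(1+u)\le u$. ∎

*Proof of Lemma 4.* Let $p$ be the density of Lemma 2(b), and let $q$ be its $(4n+1)$-fold convolution power. We first show that, for every $v$ with $\|v\|_*=1$,
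$$\Psi_q(23)\le3e^{-n/32}.\tag{12}$$
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Write $b_n$ for the density of $U_1+\dots+U_n$, and $\beta_n$ for the law of $(U_1+\dots+U_n)v$.

**Step 1: extracting a uniform variable.** Let $m(y)=\min_{0\le t\le1}p(y+tv)$. Since
$$m(y)\ge p(y)-\int_0^1|\partial_vp(y+tv)|\,dt,$$
we have $\int m\ge1/2$. Also $m(y-tv)\le p(y)$ for $t\in[0,1]$, so $m*\beta_1\le p$. Hence $p=\frac12\nu*\beta_1+\frac12\nu'$, where $\nu=m/\int m$ and $\nu'$ is another probability measure.

**Step 2: reduction to one dimension.** Expand the $4n$-fold convolution power of this mixture. The terms with at least $n$ factors $\nu*\beta_1$ sum to $\mu*\beta_n$ for a measure $\mu$ of mass at most one. By Hoeffding's inequality, the other terms form a measure $\mu'$ of mass at most $e^{-n/2}$. So $q=f*\beta_n+p*\mu'$ with $f=p*\mu$.

We have $\partial_v(f*\beta_n)(y)=\int f(y-tv)b_n'(t)\,dt$. Together with subadditivity, (3) and $\Psi_p\le1/2$, this gives
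$$\Psi_q(23)\le\int\big(|b_n'|-23b_n\big)_++\tfrac12e^{-n/2}.$$

**Step 3: the one-dimensional bound.** The density $b_n$ is log-concave, symmetric about $n/2$, and at most one. The event that every $U_i\le1/8$ shows that $b_n(n/8)\ge(8/n)8^{-n}\ge16^{-n}$. By concavity, for $t\in[n/4,n/2]$,
$$0\le(\log b_n)'(t)\le\frac8n\log\frac{b_n(n/4)}{b_n(n/8)}\le8\log16<23.$$
So the integrand in Step 2 vanishes on $[n/4,3n/4]$. By Hoeffding's inequality and $n\ge4$, the integral is at most
$$2b_n(n/4)\le2\Pr[U_1+\dots+U_{n-1}\le n/4]\le2e^{-(n-2)^2/(8(n-1))}\le2e^{-n/32}.$$
This proves (12).

Finally, let $Y(n,x)$ be $23/x$ times a sample from $q$. Its norm is at most $(23/x)(4n+1)\,8S\le920\,Sn/x$. By (3), $\Psi_{Y(n,x)}(x)=(x/23)\Psi_q(23)\le xe^{-n/32}$. ∎

*Proof of Lemma 5.* Let $n_j=\lceil32(2^{j+1}s+3j+1)\rceil$ and $R_0\sim p$. With independent summands, set
$$Y=R_0+\sum_{j=0}^{J-1}Y(n_j,2^j).$$
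Then $\|Y\|_*\le8S+920S\sum_{j<J}n_j2^{-j}\le CS(1+sJ)$. On $[0,1]$ we have $\Psi_Y\le\Psi_p(0)\le1/2$. On $[2^j,2^{j+1}]$ we have $\Psi_Y\le2^je^{-n_j/32}$. Therefore
$$\int_0^{2^J}e^{sx}\Psi_Y(x)\,dx\le\frac{e-1}2+\sum_{j\ge0}4^je^{-3j-1}\le2.\qquad∎$$

*Proof of Lemma 6.* **Step 1: the covariance.** Take $Y$ from Lemma 5 with $s=0$ and $2^J\ge d$. Let $Y'$ be independent, with density proportional to $e^{-d\|y\|_*}$. This is the $K$-norm noise of Hardt and Talwar (2010), and it satisfies $\mathbb E\|Y'\|_*=1$ and $\Psi_{Y'}(d)=0$.

The sum $R=Y+Y'$ has a smooth positive density $q$, and $r:=\mathbb E\|R\|_*\le CS$. For $\|v\|_*=1$,
$$\int\frac{(\partial_vq)^2}q=2\int_0^\infty\Psi_R(x)\,dx\le4.$$
Choose coordinates in which the Fisher information matrix $\int\nabla q\nabla q^\top/q$, which is positive definite, equals $I$. Then $|v|\le2\|v\|_*$ for all $v$. Thus $\Gamma=2\Gamma_0$ satisfies the condition on the covariance.

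**Step 2: sections of $K$.** Fix a subspace $E$ of dimension $k$. Let $R'$ be a conditionally independent copy of $R$ given $P_{E^\perp}R$. Then $R-R'\in E$ and $\mathbb E\|R-R'\|_*\le2r$.

The conditional laws of $P_ER$ have average Fisher information $\int|P_E\nabla q|^2/q=k$. The law of $R-R'$ is a mixture of their translates, so by convexity its Fisher information is at most $k$. Stam's inequality says that a law on $\mathbb R^k$ with Fisher information $\mathcal I$ has differential entropy $h\ge\frac k2\log(2\pi ek/\mathcal I)$. Hence $h(R-R')\ge\frac k2\log(2\pi e)$.

For an upper bound, compare with the density on $E$ proportional to $e^{-k\|y\|_*/2r}$. Its normalizing constant is $k!(2r/k)^k\operatorname{vol}_k(K\cap E)$. Nonnegativity of the KL divergence gives
$$h(R-R')\le k+k\log(2r)+\log\operatorname{vol}_k(K\cap E).$$
Thus $\operatorname{vol}_k(K\cap E)^{1/k}\ge c/r$.

**Step 3: the Gaussian width.** The polar of $K\cap E$ in $E$ is $P_EK^\circ$. By (F1), $\operatorname{vol}_k(P_EK^\circ)^{1/k}\le Cr/k$. Since $h_{K^\circ}=\|\cdot\|_*$, (F2) gives
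$$\mathbb E\|\Gamma_0\|_*\le Cr\sum_{k=1}^d\frac{\log(1+k)}k\le CS\log^2(16d).$$
The first and second moments of any norm of a Gaussian vector are comparable, which completes the proof. ∎

## C Proof of the Population Bound (Section 3)

We combine the usual resampling argument for private algorithms with a Bregman decomposition, as used by Carmon et al. (2024). Define
$$f(x,z)=\ell(x,z)-\ell(x^*,z)-\langle\nabla\ell(x^*,z)-\nabla\mathcal L(x^*),\,x-x^*\rangle.$$
Convexity of $\ell$ and optimality of $x^*$ give $f\ge0$. Also $f\le3GD$ and $\mathbb E_zf(x,z)=\mathcal L(x)-\mathcal L(x^*)$.

Since $\alpha\rho^2\le2$, Algorithm 1 is $(2,e^{1-\alpha})$-DP. Let $x_N^{(t)}$ be its output when $z_t$ is replaced by an independent copy. Then
$$\mathbb E\mathcal L(x_N)-\mathcal L(x^*)=\mathbb Ef(x_N^{(t)},z_t)\le e^2\,\mathbb Ef(x_N,z_t)+3GDe^{1-\alpha}.$$
Average over $t$, and use
$$\frac1T\sum_tf(x_N,z_t)\le\hat{\mathcal L}(x_N)-\min_W\hat{\mathcal L}+D\|\nabla\hat{\mathcal L}(x^*)-\nabla\mathcal L(x^*)\|_*.$$
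Together with (6), this proves (7). ∎

## D Proof for the Symmetric Case (Section 4)

*Proof of Lemma 12.* Apply (F4) to $K$ to obtain $u$. Let $R$ have density $y\mapsto\mathbb E\,u(Oy)^2$, where $O$ is a Haar-random isometry. Then $\|R\|_*\le1$. By the Cauchy–Schwarz inequality and (10),
$$\mathrm{TV}(R+v,R)\le\mathbb E\int|u\,\partial_{Ov}u|\le|v|\Big(\frac1d\int|\nabla u|^2\Big)^{1/2}\le C|v|\operatorname{vol}(K)^{-1/d}.$$
Since $K\subset B_2$, we have $|v|\le\|v\|_*$. By (F1),
$$\operatorname{vol}(K)^{-1/d}\le Cd\operatorname{vol}(B)^{1/d}\le C\sqrt d\,\mathrm{vr}.$$
Lemma 2(a), with $V=1$ and $b=c/(\sqrt d\,\mathrm{vr})$, gives the claim. ∎
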